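# A Short Proof of the Complexity of Global Necessary Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global necessary reason explains a classifier by giving a conjunction of equalities and inequalities that holds on every instance of a chosen class. Calautti, Malizia, and Molinaro determined the complexity of recognizing such reasons, and minimal ones, for perceptrons, binary decision diagrams, and multilayer perceptrons. We give a simpler proof of their whole classification. The main observation is that a reason is automatically minimal when the class contains more than half of its models. All the lower bounds then follow from one gadget with two extra features, with no case analysis over literals. All the upper bounds follow from one test on a single literal.

## 1 Introduction

Explanations of a classifier may be *local*, when they concern its decision on one instance, or *global*, when they concern all its decisions. A natural global explanation of a class is a condition that all its instances satisfy, called a *global necessary reason*. The fewer instances such a condition admits, the more it says, so the *minimal* reasons are of particular interest.

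Building on [INM19], Calautti, Malizia, and Molinaro [CMM25] studied two problems: deciding whether a condition is a global necessary reason, and deciding whether it is a minimal one. They showed that both are in L for perceptrons and NL-complete for binary decision diagrams (BDDs). For multilayer perceptrons (MLPs), the first is co-NP-complete and the second is $\mathrm{D^P}$-complete.

The longest arguments in [CMM25] are the lower bounds. There are four reductions, and a fifth for an auxiliary reachability problem. To prove that a constructed condition is minimal, the authors go through the possible shapes of a literal that might strengthen it, and refute each shape with a suitable instance. They do this once for BDDs and once for MLPs.

We replace these case analyses by counting. The models of a satisfiable condition form an affine space over $\mathbb F_2$, so their number is a power of two. A reason therefore cannot be improved if the class fills more than half of it. Our gadget fills exactly half for free, and any further instance makes the reason minimal. The same gadget, with the same one-literal condition, gives all four lower bounds.

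For the upper bounds we keep the algorithmic ideas of [CMM25], but ask only one question about the classifier: does some instance of the class falsify a given literal? This removes the case analysis for perceptrons and the separate characterization lemma for BDDs.

Apart from textbook completeness results, we cite three general facts about logarithmic space, all also used in [CMM25]. None can be avoided, since the classification implies each of them (Proposition A.1).

## 2 Preliminaries

**Classification.** An *instance* over $n\geq1$ features is a vector $\mathbf x\in\{0,1\}^n$. A *classifier* represents a function $\mathcal M\colon\{0,1\}^n\to\{0,1\}$. We consider the three families of [CMM25].

**Binary decision diagram (BDD).** A BDD is a directed acyclic graph (DAG) in which exactly one node, the root, has no incoming edge. Sinks carry a class in $\{0,1\}$. Every other node tests a feature and has two outgoing edges, a 0-edge and a 1-edge. No path tests a feature twice. To classify $\mathbf x$, start at the root, take the $x_i$-edge whenever feature $i$ is tested, and return the class of the sink reached. This family is $\mathsf{BDD}$.

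**Perceptron.** Let $\mathit{step}(a)$ be $1$ if $a\geq0$ and $0$ otherwise. A perceptron has weights $\mathbf w\in\mathbb Q^n$ and a bias $b\in\mathbb Q$, and returns $\mathit{step}(\mathbf x\cdot\mathbf w+b)$. This family is $\mathsf{PRC}$.

**Multilayer perceptron (MLP).** An MLP applies a sequence of affine maps with rational coefficients. Each map but the last is followed by $\mathit{relu}(a)=\max(0,a)$ in every coordinate. The last has one output and is followed by $\mathit{step}$. This family is $\mathsf{MLP}$.

**Computational Complexity.** See [AB09] for the classes L, NL, NP, and co-NP. The class $\mathrm{D^P}$ consists of the intersections of an NP language with a co-NP language. We use the following standard complete problems.

- DagReach (NL-complete): given a DAG and nodes $s,t$, is there a path from $s$ to $t$?
- UnSat (co-NP-complete): is a given 3CNF formula unsatisfiable?
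- Sat-UnSat ($\mathrm{D^P}$-complete [PY84]): given 3CNF formulas $\gamma,\delta$, is $\gamma$ satisfiable and $\delta$ unsatisfiable?

We also use three facts.

- **(F1)** Deciding whether two nodes of an undirected graph are connected is in L [Rei08].
- **(F2)** NL is closed under complement [Imm88; Sze88].
- **(F3)** The sign of a sum of rationals, given as fractions of binary integers, is computable in logarithmic space. This follows by clearing denominators, because iterated sums and products of integers are computable in logarithmic space [CDL01; HAB02].

## 3 Global Necessary Reasons

The notions in this section are those of [CMM25]. A *term* is $0$, $1$, or one of the Boolean variables $v_1,\dots,v_n$, where $v_i$ stands for feature $i$. A *literal* has the form $t=t'$ or $t\neq t'$ for terms $t,t'$. A *condition* is a possibly empty conjunction of literals.

We write $[\![\phi]\!]$ for the set of instances satisfying a condition $\phi$, called its *models*, and $\phi\models\psi$ for $[\![\phi]\!]\subseteq[\![\psi]\!]$. For a class $c\in\{0,1\}$, let $[\![\mathcal M,c]\!]=\{\mathbf x\mid\mathcal M(\mathbf x)=c\}$.

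**Definition 3.1** (Global necessary reason). A condition $\phi$ is a *global necessary reason* for $c$ w.r.t. $\mathcal M$, or a *reason* for short, if $[\![\mathcal M,c]\!]\subseteq[\![\phi]\!]$.

Two preorders compare conditions. We write $\psi\leq\phi$ if $|[\![\psi]\!]|\leq|[\![\phi]\!]|$, and $\psi\subseteq\phi$ if $[\![\psi]\!]\subseteq[\![\phi]\!]$. Throughout, $\preccurlyeq$ is either of them, and $\prec$ is its strict part.

**Definition 3.2** (Minimal global necessary reason). A reason $\phi$ is *$\preccurlyeq$-minimal* if no reason $\psi$ satisfies $\psi\prec\phi$.

For a family $\mathsf C$ of classifiers, the two problems are as follows.

> **Problem:** IsNecessary$[\mathsf C]$
> **Input:** A classifier $\mathcal M\in\mathsf C$, a class $c$, and a condition $\phi$.
> **Question:** Is $\phi$ a reason?

> **Problem:** IsMinNecessary$[\mathsf C,\preccurlyeq]$
> **Input:** As above.
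> **Question:** Is $\phi$ a $\preccurlyeq$-minimal reason?

**Remark.** As is implicit in [CMM25], $n$ is at most the input length, so the $O(n^2)$ literals can be listed in logarithmic space.

## 4 Complexity Analysis

This section proves the following classification.

**Theorem 4.1** ([CMM25]). *For each ${\preccurlyeq}\in\{\leq,\subseteq\}$, the two problems have the following complexity.*

| | $\mathsf{PRC}$ | $\mathsf{BDD}$ | $\mathsf{MLP}$ |
|---|---|---|---|
| IsNecessary | in L | NL-complete | co-NP-complete |
| IsMinNecessary | in L | NL-complete | $\mathrm{D^P}$-complete |

We first develop the parts that do not depend on the family, beginning with the upper bounds. Call a literal *violated* if some instance in $[\![\mathcal M,c]\!]$ falsifies it. Part (b) of the next lemma is Lemma 4.1 of [CMM25], with a shorter proof.

**Lemma 4.2.**

*(a) A condition is a reason iff none of its literals is violated.*

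*(b) A reason $\phi$ is $\preccurlyeq$-minimal iff every literal $\ell$ with $\phi\not\models\ell$ is violated.*

*Proof.* Part (a) holds because a condition is a conjunction. For (b), let $\mu$ be the conjunction of all literals that are not violated. By (a), $\mu$ is a reason, and $[\![\mu]\!]\subseteq[\![\psi]\!]$ for every reason $\psi$. Under either preorder, then, $\phi$ is minimal iff $[\![\phi]\!]=[\![\mu]\!]$. This holds iff $\phi$ entails every literal of $\mu$. ∎

**Lemma 4.3.** *Deciding whether a condition $\phi$ entails a literal $\ell$ is in* L.

This is Theorem 4.2 of [CMM25]. Appendix A derives it directly from (F1).

Let IsViolated$[\mathsf C]$ be the problem of deciding, given $\mathcal M\in\mathsf C$, a class $c$, and a literal $\ell$, whether $\ell$ is violated.

**Lemma 4.4.** *If* IsViolated$[\mathsf C]$ *is in* L *(resp.,* NL*), then so are* IsNecessary$[\mathsf C]$ *and* IsMinNecessary$[\mathsf C,\preccurlyeq]$. *If it is in* NP*, then these two problems are in* co-NP *and* $\mathrm{D^P}$*, respectively.*

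*Proof.* Suppose IsViolated$[\mathsf C]$ is in $K\in\{\mathrm L,\mathrm{NL},\mathrm{NP}\}$. Whether some literal of $\phi$ is violated can be decided in $K$, by trying or guessing the literal. So the criterion in Lemma 4.2(a) is in co-$K$.

The criterion in Lemma 4.2(b) is in $K$. List the literals $\ell$ with $\phi\not\models\ell$ using Lemma 4.3, run the violation test on each in turn while reusing space, and accept iff all runs accept.

IsMinNecessary is the intersection of the two criteria. The claims follow, since L and NL are closed under intersection and complement (for NL, by (F2)). ∎

We now turn to the lower bounds, which rest on the following observation.

**Lemma 4.5.** *A reason $\phi$ with $|[\![\mathcal M,c]\!]|>\frac12|[\![\phi]\!]|$ is $\preccurlyeq$-minimal.*

*Proof.* Over $\mathbb F_2$, the literals $t=t'$ and $t\neq t'$ are the equations $t+t'=0$ and $t+t'=1$. Thus the number of models of a satisfiable condition is a power of two. A reason $\psi\prec\phi$ would give
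$$\tfrac12|[\![\phi]\!]|<|[\![\mathcal M,c]\!]|\leq|[\![\psi]\!]|<|[\![\phi]\!]|,$$
placing a power of two strictly between two consecutive ones. ∎

For Boolean functions $\gamma,\delta$ on $\{0,1\}^k$, define their *switch* to be the function on $k+2$ features
$$
\mathcal M_{\gamma,\delta}(z,y,\mathbf x)=
\begin{cases}
y\vee\gamma(\mathbf x)&\text{if } z=0,\\
\delta(\mathbf x)&\text{if } z=1.
\end{cases}
$$
The features $z$ and $y$ correspond to the variables $v_1$ and $v_2$. Every reduction below outputs a classifier computing a switch, the class $1$, and the condition $\phi_0=(v_1=0)$.

**Lemma 4.6.** *For the class $1$ w.r.t. $\mathcal M_{\gamma,\delta}$:*

*(a) $\phi_0$ is a reason iff $\delta$ is unsatisfiable;*

*(b) $\phi_0$ is a $\preccurlyeq$-minimal reason iff $\gamma$ is satisfiable and $\delta$ is unsatisfiable.*

*Proof.* The class contains an instance with $z=1$ iff $\delta$ is satisfiable, which gives (a). For (b), we may therefore assume that $\delta$ is unsatisfiable. The class then has $2^k+|\gamma^{-1}(1)|$ instances, while $\phi_0$ has $2^{k+1}$ models. If $\gamma$ is satisfiable, $\phi_0$ is minimal by Lemma 4.5. Otherwise $\phi_0\wedge(v_2=1)$ is a reason that strictly precedes $\phi_0$ in both preorders. ∎

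It remains to decide IsViolated for each family, and to implement the switch as a BDD and as an MLP.

### 4.1 The Case of Perceptrons

A literal mentions at most two features, so there are at most four assignments $\rho$ to the features it mentions (just the empty one if it mentions none). The literal is violated iff some such $\rho$ falsifies it and extends to an instance of class $c$. For perceptrons and BDDs, it is thus enough to decide whether a given $\rho$ has such an extension.

**Theorem 4.7.** IsNecessary$[\mathsf{PRC}]$ *and* IsMinNecessary$[\mathsf{PRC},\preccurlyeq]$ *are in* L.

*Proof.* Let $\rho$ assign the features in a set $I$. The largest value of $\mathbf x\cdot\mathbf w+b$ over the extensions of $\rho$ is
$$b+\sum_{i\in I}\rho(i)\,w_i+\sum_{i\notin I}\max(w_i,0),$$
and the smallest is obtained with $\min$ in place of $\max$. An extension of class $1$ exists iff the largest value is nonnegative. An extension of class $0$ exists iff the smallest is negative. Both tests are in L by (F3), so Lemma 4.4 applies. ∎

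### 4.2 The Case of BDDs

A BDD must have all its nodes reachable from the root, which is an obstacle to encoding reachability. The switch removes this obstacle: its $\gamma$-branch will reach every node, while its $\delta$-branch asks whether $s$ reaches $t$.

**Theorem 4.8.** IsNecessary$[\mathsf{BDD}]$ *and* IsMinNecessary$[\mathsf{BDD},\preccurlyeq]$ *are* NL-*complete.*

*Proof.* *(Membership).* An assignment $\rho$ extends to an instance of class $c$ iff some path from the root to a $c$-sink agrees with $\rho$ whenever it tests a feature assigned by $\rho$. Indeed, an extension of class $c$ follows such a path. Conversely, such a path tests no feature twice, so its edge labels and $\rho$ extend to a common instance. The path can be guessed edge by edge in logarithmic space, so Lemma 4.4 applies.

*(Hardness).* We reduce from the complement of DagReach, which is NL-hard by (F2). Given $(G,s,t)$, delete the edges leaving $t$, and add a node $r$ with an edge to every other node. The graph stays acyclic, and whether $s$ reaches $t$ is unchanged. Introduce one feature for each of its $k$ edges.

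Replace each node $u$, with out-neighbors $w^1,\dots,w^d$ (where $d\geq0$), by a chain $u_0,\dots,u_d$. For $1\leq j\leq d$, the node $u_{j-1}$ tests the feature of the edge $(u,w^j)$. Its 0-edge goes to $u_j$, and its 1-edge goes to $w^j_0$, the start of the chain of $w^j$. The last node of every chain is a sink. Give the sink $t_0$ class $1$, and all other sinks class $0$.

Let $f_u$ be the function on $\{0,1\}^k$ computed by starting at $u_0$. Different nodes test different features, so every path is followed by some instance. Hence $f_u$ is satisfiable iff $u$ reaches $t$. In particular, $f_r$ is satisfiable.

Now add two nodes:

- a node testing $y$, with its 1-edge to $t_0$ and its 0-edge to $r_0$;
- a root testing $z$, with its 1-edge to $s_0$ and its 0-edge to the node testing $y$.

The result is acyclic, tests each feature at exactly one node, and has all nodes reachable from the root, since $r_0$ reaches every chain. So it is a BDD. It computes $\mathcal M_{f_r,f_s}$, and it can be written in logarithmic space by scanning the edge list. By Lemma 4.6, $\phi_0$ is a reason iff it is a minimal reason iff $s$ does not reach $t$. ∎

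**A Note on Decision Trees.** If the BDD is a tree, the path in the membership proof can be found deterministically, by walking from each $c$-sink up to the root. Both problems are then in L, as also shown in [CMM25].

### 4.3 The Case of MLPs

**Theorem 4.9.** IsNecessary$[\mathsf{MLP}]$ *is* co-NP-*complete, and* IsMinNecessary$[\mathsf{MLP},\preccurlyeq]$ *is* $\mathrm{D^P}$-*complete.*

*Proof.* *(Membership).* To certify that a literal is violated, guess an instance that falsifies it and evaluate the MLP. Evaluation takes polynomial time: if $D$ is the product of all denominators in the MLP, the values at layer $i$ are integer multiples of $D^{-i}$, and each layer adds only polynomially many bits. Lemma 4.4 applies.

*(Hardness).* Let $\gamma,\delta$ be 3CNF formulas, viewed as functions of all the variables occurring in either. Add $z\vee y$ to every clause of $\gamma$, and $\neg z$ to every clause of $\delta$. The conjunction of the resulting clauses is $\mathcal M_{\gamma,\delta}$.

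For each such clause $C$, let $s_C$ be the number of its true disjuncts. This is an affine function of the features, since $\neg x$ contributes $1-x$. The value $\mathit{relu}(1-s_C)$ is $1$ if $C$ is false and $0$ otherwise. Therefore
$$\mathcal M_{\gamma,\delta}=\mathit{step}\Bigl(-\sum_C\mathit{relu}(1-s_C)\Bigr),$$
which is an MLP with one hidden layer, constructible in polynomial time. Lemma 4.6(b) now reduces Sat-UnSat to IsMinNecessary. Lemma 4.6(a), with any fixed $\gamma$, reduces UnSat to IsNecessary. ∎

Theorems 4.7–4.9 together prove Theorem 4.1.

### 4.4 Computing Minimal Global Necessary Reasons

The condition $\mu$ in the proof of Lemma 4.2 is a minimal reason, and $O(n^2)$ independent calls to IsViolated determine it. A minimal reason can thus be computed in logarithmic space for perceptrons, in polynomial time for BDDs, and in polynomial time with one round of parallel NP queries for MLPs.

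## 5 Related Work

Theorem 4.1 is due to Calautti, Malizia, and Molinaro [CMM25], and we know of no other proof of it. Our comparisons and numbering refer to their arXiv version. The literal-by-literal minimality test, the use of (F1) for entailment, the extremal instance for a perceptron, and the guessed path for a BDD all come from their paper. Our switch rearranges the formula $(\gamma\vee g)\wedge(\delta\vee d)$ of their $\mathrm{D^P}$-hardness proof, so that only one of $\gamma,\delta$ is evaluated on any instance. This is what lets the two functions share nodes in a BDD.

The main difference lies in how minimality is established. For BDDs, [CMM25] passes through the problem UniformRootedAcyclicReach, attaches a second diagram that tests the features again, and refutes eight kinds of literal. For MLPs, it refutes four kinds. Here Lemmas 4.5 and 4.6 handle both families, and the lower bounds do not use the literal characterization at all.

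Several ingredients are classical. The condition $\mu$ is an *envelope* in the sense of knowledge compilation [SK96]. Affine envelopes are studied in [Zan02; Hen+08], and Kettle and King [KK08] compute, from reduced ordered BDDs, abstractions by affine equations in at most two variables, which is the language used here. The size of an affine space is elementary linear algebra; our contribution is its use to certify minimality in the reductions. Testing whether a partial assignment extends to a model is the conditioning and consistency test of [DM02]. The link between two-variable parity constraints and undirected connectivity goes back to [JLL76]. The encoding of clauses by ReLU units is standard, and [Bar+20] treats general formulas.

Bassan, Amir, and Katz [BAK24] use the term "global necessary reason" for a different notion, concerning individual features. Global *sufficient* reasons, the logical dual of the notion considered here, are analyzed in [CMM26].

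## 6 Summary and Outlook

We have reproved the classification of [CMM25] from one test on literals and one gadget. The proof also shows that the lower bounds hold for the fixed condition $v_1=0$, for BDDs that test each feature at a single node, and for MLPs with one hidden layer.

Lemmas 4.5 and 4.6 remain valid when conditions are arbitrary systems of linear equations over $\mathbb F_2$, so the lower bounds carry over to that language. It would be interesting to know whether counting also shortens the analysis of global sufficient reasons.

## Appendix A. Detailed Proofs

**Lemma 4.3.** *Deciding whether a condition $\phi$ entails a literal $\ell$ is in* L.

*Proof.* Let $\bar\ell$ be $\ell$ with $=$ and $\neq$ exchanged. Then $\phi\models\ell$ iff $\psi=\phi\wedge\bar\ell\wedge(0\neq1)$ is unsatisfiable.

Build an undirected graph with a node $(t,a)$, read as "$t$ has value $a$", for each term $t$ and each $a\in\{0,1\}$. For both values of $a$, join $(t,a)$ to $(t',a)$ if $t=t'$ occurs in $\psi$, and to $(t',1-a)$ if $t\neq t'$ occurs in $\psi$. We claim that $\psi$ is satisfiable iff no term $t$ has $(t,0)$ connected to $(t,1)$. The graph is computable in logarithmic space, so the claim and (F1) prove the lemma.

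In a model of $\psi$, adjacent nodes are both true or both false, so $(t,0)$ and $(t,1)$ are not connected.

Conversely, suppose no such pair is connected. The automorphism $(t,a)\mapsto(t,1-a)$ then groups the components into pairs. Choose one component from each pair, including the component of $(0,0)$. Give each term $t$ the unique value $a$ for which $(t,a)$ lies in a chosen component. By the definition of the edges, these values satisfy every literal of $\psi$. The term $0$ gets value $0$, and the literal $0\neq1$ forces the term $1$ to get value $1$. So we have a model. ∎

The last statement is not used in the proof of Theorem 4.1. It shows that the three cited facts cannot be dispensed with.

**Proposition A.1.** *The upper bounds of Theorem 4.1 imply each of* (F1), (F2), *and* (F3).

*Proof.* For (F1), take the perceptron with $\mathbf w=\mathbf 0$ and $b=-1$. Its class $1$ is empty, so the minimal reasons are exactly the unsatisfiable conditions. For an undirected graph on $\{1,\dots,n\}$ with edge set $E$, the condition $(v_s\neq v_t)\wedge\bigwedge_{\{i,j\}\in E}(v_i=v_j)$ is unsatisfiable iff $s$ and $t$ are connected.

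For (F2), the construction in Theorem 4.8 reduces the complement of DagReach to IsNecessary$[\mathsf{BDD}]$, and its correctness does not use (F2). Membership of the latter problem in NL thus gives co-NL $\subseteq$ NL, and hence equality.

For (F3), let $q_1,\dots,q_n$ be rationals of total length $N$. Set $w_i=q_i+2^N\geq0$ and $b=-n2^N$. The maximum of $\mathbf x\cdot\mathbf w+b$ is $\sum_iq_i$, so $(0=1)$ is a reason for class $1$ iff $\sum_iq_i<0$. Repeating this with the numbers $-q_i$ determines the sign. ∎
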